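# Shift Randomization for Spectral Causality at the Linear Scale: Asymptotic Exactness for Independent Linear Processes and a Failure under Reverse Causation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the circular-shift test based on the largest canonical correlation between a target series and a fixed set of lags of a source series, when the dimension $d$ may be proportional to the sample size $T$. Suppose the series are independent, short-memory, sub-Gaussian linear processes with well-conditioned covariances. Suppose also that the target has spectral density bounded below and innovations with bounded densities. We prove that the $p$-value is uniform up to an error $O(T^{-1/7})$ whenever $3\le d\le cT$, where $c$ depends only on the bounds in these assumptions. For a Gaussian target the error is $O(T^{-1/3}\log T)$. The result covers the maximum over lags and, under a further nondegeneracy condition, the supremum–infimum dispersion. The test detects signals of order $\sqrt{(d+\log T)/T}$. Two counterexamples limit the result. First, $c$ cannot be universal. Second, in a Gaussian example where only the target drives the source, the test reports the opposite direction with probability tending to one, for every sufficiently small fixed ratio $d/T$.

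## 1 Introduction

Dependence between two large groups of time series can be spread too thinly to appear in any one pair of components. Rodriguez Dominguez [1] proposes to detect it from the spectrum of the whitened lagged cross-covariance, and to assess significance by circularly shifting the source. The attraction is that $T\asymp d$ observations should suffice, with no model fitted to the dynamics of either series.

The inference theory in [1] does not reach this regime. It fixes the dimension and leaves growing dimension as future work. It also assumes that the sample is asymptotically invariant under shifts in total variation. That fails even for a scalar AR(1) source: the first and last observations are nearly independent, but after a nonzero shift those positions hold neighbors. We call this junction the *seam*.

At the linear scale the seam is a real obstacle. In the worst case, altering one observation moves the largest canonical correlation by order $d/T$, a constant. Its null fluctuations can be as small as $T^{-2/3}$.

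This paper establishes three facts about the test.

1. **Calibration.** For independent linear processes satisfying (A1)–(A3) below, the test is asymptotically exact throughout $3\le d\le cT$. The filters may be dense, unknown and of infinite order. The constant $c$ depends on the bounds in the assumptions, and it must.
2. **Power.** Under (A1), it detects a canonical correlation $\delta$ once $T\ge C(d+\log T)/\delta^2$.
3. **Direction.** Independence cannot be weakened to Granger noncausality. In an explicit example with $d/T$ small and fixed, influence in the reverse direction drives the false rejection probability to one.

The calibration proof does not identify a limit law. With a Gaussian noise component, a positivity argument shows that the seam moves the statistic by only $O(\log T/T)$. An anti-concentration inequality shows that so small a movement rarely changes the decision. A comparison argument then removes the Gaussian component.

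Section 2 reviews related work, Section 3 states the results, Section 4 describes their use, and Section 5 concludes. Proofs are in the appendices.

## 2 Related Work

### 2.1 Shift Tests and Independence of Time Series

Chwialkowski and Gretton [2] calibrate a kernel statistic by shifts for a fixed pair of mixing processes. Harris [3] and Yuan and Shou [4] obtain conservative finite-sample tests by truncating the series instead of wrapping it. Street and Sykulski [5] study a shifted block bootstrap for bivariate Granger causality. In high dimensions, Zhang [6] calibrates a bias-corrected quadratic statistic by a dependent wild bootstrap.

### 2.2 Extreme Canonical Correlations

For independent observations, the largest canonical correlation has a Tracy–Widom limit [7, 8]. Time-series results concern particular dynamics, notably cointegration; see [9] and the survey [10]. The ordinary bootstrap can fail for extreme eigenvalues when $d\asymp T$, even with independent data [11]. We know of no earlier result that calibrates this statistic under unknown multivariate dynamics with $d\asymp T$. Our reverse-causation example is a spectral relative of the bias found by Mikusheva and Sølvsten [12] with many weakly exogenous regressors.

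### 2.3 Sources of the Techniques

Lemma A.1 adapts to singular values the gap comparison for Dyson Brownian motion in [13, 14]. Lemma A.3 uses a loop equation. Controlling low-rank updates through a resolvent beyond the spectral edge follows the barrier method [15]. Section C.2 uses moment matching with Gaussian-divisible laws, as in [16, 17].

## 3 Shift Randomization at the Linear Scale

### 3.1 Basic Setup

We observe a target $V_t\in\mathbb R^p$ and a source $U_t\in\mathbb R^q$ for $1\le t\le T$. Put
$$m=\min(p,q),\qquad d=\max(p,q),\qquad \theta=\sqrt{(d+\log T)/T}.$$
Let $\mathcal P$ be a nonempty set of lags, and let $[t]\in\{1,\dots,T\}$ be the residue of $t$ modulo $T$. Elements $k\in\mathbb Z_T$ are represented with $|k|\le T/2$. The norm $\|\cdot\|$ is the operator norm.

For a shift $k$ and a lag $\tau\in\mathcal P$, form the sample second moments of the pairs $(V_t,U_{[t-\tau-k]})$, $\max\mathcal P<t\le T$. The directed coherence of [1] is their largest canonical correlation,
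$$\widehat\kappa_k(\tau)=\big\|S_{VV}^{-1/2}S_{VU}S_{UU}^{-1/2}\big\|.$$
We use either the *maximum* or the *dispersion*,
$$\widehat D_k=\max_{\tau\in\mathcal P}\widehat\kappa_k(\tau)\qquad\text{or}\qquad \widehat D_k=\max_{\tau\in\mathcal P}\widehat\kappa_k(\tau)-\min_{\tau\in\mathcal P}\widehat\kappa_k(\tau).$$
The $p$-value is
$$\widehat p=T^{-1}\#\{k\in\mathbb Z_T:\widehat D_k\ge\widehat D_0\}.$$
Write $\rho(k)$ for the largest population canonical correlation between $V_t$ and $U_{t-k}$.

### 3.2 Assumptions

Fix $K\ge1$. The statistic is invariant under invertible linear transformations of each series, so the assumptions need only hold after such transformations.

**(A1) Linear dynamics.** We have $\mathcal P\subset\mathbb Z\cap[0,K]$ and
$$V_t=\sum_{h\in\mathbb Z}A_h\xi_{t-h},\qquad U_t=\sum_{h\in\mathbb Z}B_h\xi_{t-h},\qquad \|A_h\|+\|B_h\|\le K(1+|h|)^{-3}.$$
The vectors $\xi_t$ are i.i.d. and have at most $KT$ coordinates. These coordinates are independent and centered, with unit variance and sub-Gaussian norm at most $K$. The covariances of $V_t$ and $U_t$ are at least $K^{-1}I$.

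**(A2) Target noise.** There is a set $\mathcal S$ of coordinates of $\xi_t$ that do not enter $U$ and have densities bounded by $K$. The corresponding columns $A_{\mathcal S}(\omega)$ of $\sum_hA_he^{-ih\omega}$ satisfy $A_{\mathcal S}(\omega)A_{\mathcal S}(\omega)^*\succeq K^{-1}I$ for all $\omega$.

**(A3) Distinct lags (required only for the dispersion).** We have $|\mathcal P|\ge2$. For distinct $\tau,\tau'\in\mathcal P$, the largest canonical correlation between $U_{t-\tau}$ and $U_{t-\tau'}$ is at most $1-1/K$.

The independence null $H_0$ says that no coordinate of $\xi_t$ enters both series.

### 3.3 Validity under Independence

**Theorem 3.1 (Asymptotic exactness).** There are $c,C>0$, depending only on $K$, such that under (A1)–(A3) and $H_0$, for $3\le d\le cT$,
$$\sup_{0\le\alpha\le1}\big|\mathbb P(\widehat p\le\alpha)-\alpha\big|\le CT^{-1/7}.$$
If the coordinates in $\mathcal S$ are Gaussian, the bound improves to $Cm^{1/6}T^{-1/2}\log T$.

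### 3.4 Spectral Detection

**Theorem 3.2 (Power).** Assume (A1). Let $\delta$ be the maximum, respectively the dispersion, of $\rho(\tau)$ over $\mathcal P$. There is $C=C(K)$ such that, if $\delta\ge C\theta$, then $\widehat p\le CT^{-5/6}$ with probability at least $1-C/T$.

This rate is familiar from independent data, and it is optimal for $p=q\ge\log T$ [18]. Theorem 3.1 shows that it is attained with asymptotically exact level although the dynamics are unknown.

### 3.5 Limits of Shift Randomization

**Theorem 3.3 (Failure under reverse causation).** Let $V_t$ and $N_t$ be independent i.i.d. $\mathcal N(0,I_d)$ sequences, and let
$$U_t=(V_t+V_{t-1}+N_t)/\sqrt3,\qquad \mathcal P=\{1,2\},\qquad d=\lfloor\gamma T\rfloor.$$
For every sufficiently small fixed $\gamma>0$, and for both statistics, $\widehat p\to0$ in probability.

Here $V_t$ is independent of the entire past, so $U$ does not Granger-cause $V$. The population covariance of $(V_t,U_{t-\tau})$ is the same for all $\tau\ge1$, so the invariance null of [1] also holds. The proof shows that reverse causation raises the limiting statistic at lag one by $\gamma^{3/2}/27+O(\gamma^{5/2})$.

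**Proposition 3.4 (No universal ratio).** For every sufficiently small $\gamma>0$, there are $K$ and Gaussian processes satisfying (A1), (A2) and $H_0$, with $p=q=\lfloor\gamma T\rfloor$ and $\mathcal P=\{0\}$, for which the maximum statistic has $\widehat p\to1$ in probability.

## 4 Methodology

Theorem 3.1 requires no tapering, block length or prewhitening. It also covers the usual Monte Carlo version. Draw $B$ independent uniform shifts $k_b$ and set
$$\widehat p_B=\frac{1+\#\{b:\widehat D_{k_b}\ge\widehat D_0\}}{B+1}.$$
Given the data, the rejection probability is a monotone function of $\widehat p$ with values in $[0,1]$. Hence $\mathbb P(\widehat p_B\le\alpha)$ differs from $\lfloor\alpha(B+1)\rfloor/(B+1)$ by at most the bound in Theorem 3.1, for every $B$.

For the maximum statistic, the source may be a lag embedding, provided its covariance satisfies (A1). Lag-embedded targets violate (A2), and residualization on the target's past is not covered. By Theorem 3.3, a rejection at the linear scale does not by itself establish a direction.

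## 5 Conclusion and Future Work

Under (A1)–(A3) and $3\le d\le cT$, circular shifts give an asymptotically exact spectral test of independence. They need not give a valid test of direction in that regime.

In Theorem 3.3, comparing the displacement $(d/T)^{3/2}$ with the fluctuation scale $d^{-1/6}T^{-1/2}$ suggests that directional validity breaks down near $d\asymp T^{3/5}$. We have not proved this threshold. Extending Theorem 3.1 to partial canonical correlations is also open.

## Appendix A. Gaussian Matrices with Arbitrary Mean

In this appendix $G$ is a $d\times m$ standard Gaussian matrix with $d\ge\max(m,3)$, $M_0$ is deterministic, and constants are absolute. Let $s_1\ge\dots\ge s_m$ be the singular values of $M_0+G$. Let $\sigma_1\ge\dots\ge\sigma_m$ have the law of those of $G$, with density
$$\pi(\sigma)\propto\prod_i\sigma_i^{d-m}e^{-\sigma_i^2/2}\prod_{i<j}(\sigma_i^2-\sigma_j^2).$$

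**Lemma A.1 (Gap comparison).** There is a coupling with $s_1\pm s_j\ge\sigma_1\pm\sigma_j$ for all $j$ and both signs.

*Proof.* The singular values of a matrix Brownian motion solve [19]
$$dx_i=d\beta_i+\frac12\Big\{\frac{d-m}{x_i}+\sum_{k\ne i}\sum_\pm\frac1{x_i\pm x_k}\Big\}dt,$$
with independent Brownian motions $\beta_i$. When $d=m$, we give $x_m$ the sign of the determinant.

Put $\nu_i=x_i-x_{i+1}$ for $i<m$. Put $\nu_m=x_m$ if $d>m$, and $\nu_m=x_{m-1}+x_m$ if $d=m$. If these coordinates start positive, they stay positive, because the exceptional matrices have codimension at least two. For $i<m$, twice the drift of $\nu_i$ is
$$\frac2{\nu_i}-\nu_i\Big\{\frac{d-m}{x_ix_{i+1}}+\sum_{k\ne i,i+1}\sum_\pm\frac1{(x_i\pm x_k)(x_{i+1}\pm x_k)}\Big\}.$$
Each denominator that occurs in the braces is a product of two nonnegative linear combinations of the $\nu_j$. So this drift is nondecreasing in $\nu_j$ for $j\ne i$.

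The same holds for $\nu_m$. If $d>m$, twice its drift is $(d-m)/\nu_m-2\nu_m\sum_{k<m}(x_k^2-x_m^2)^{-1}$. If $d=m$, replace $x_m$ by $-x_m$ in the formula for $\nu_{m-1}$.

Drive two solutions by the same Brownian motions. The difference of their $\nu$-coordinates solves a linear differential equation with nonnegative off-diagonal coefficients, and so remains nonnegative if it starts so. Fix $a$ with positive $\nu$-coordinates. Start one solution at $\epsilon a$ and the other at the singular values of $M_0$ plus $\epsilon a$. Take a weak subsequential limit at time one as $\epsilon\downarrow0$. Removing the sign of $x_m$ only sorts the pair $x_1\pm x_m$, which preserves the inequalities. ∎

**Lemma A.2 (Resolvent trace).** For $\ell,x>0$ and $z=s_1+\ell$, with probability at least $1-2e^{-x}$,
$$\Theta:=\sum_j\sum_\pm\frac1{z\pm s_j}+\frac{d-m}z\le2\sqrt d+2\ell+\frac{2+2x}\ell.$$

*Proof.* By Lemma A.1 we may take $s=\sigma$. Since $\log\pi$ is concave in $\sigma_1$,
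$$\log\frac{\pi(\sigma+\ell e_1)}{\pi(\sigma)}\ge\ell\,\partial_1\log\pi(\sigma+\ell e_1)\ge\ell\Big(\Theta-\frac2\ell-\sigma_1-\ell\Big).$$
The ratio has mean at most one, so its logarithm exceeds $x$ with probability at most $e^{-x}$. Also $\sigma_1\le2\sqrt d+\sqrt{2x}$ with probability at least $1-e^{-x}$, and $\sqrt{2x}\le\ell+x/\ell$. ∎

**Lemma A.3 (Inverse gaps).** For $\ell=m^{-1/6}$,
$$\mathbb E\Big(\sum_{j\ge2}(s_1-s_j+\ell)^{-2}\Big)^2\le C\ell^{-4}.$$

*Proof.* We may take $m\ge2$ and $s=\sigma$. For $j\ge2$ put $y_j=\sigma_1-\sigma_j$ and $r_j=(y_j+\ell)^{-1}$. Put also
$$r_0=(\sigma_1+\ell)^{-1},\qquad g_1=\sum_{j\ge2}y_j^{-1},\qquad g_2=\sum_{j\ge2}r_j^2.$$
The score is
$$b_i=\partial_i\log\pi=-\sigma_i+c_i+\sum_{k\ne i}\frac1{\sigma_i-\sigma_k},\qquad c_i=\frac{d-m}{\sigma_i}+\sum_{k\ne i}\frac1{\sigma_i+\sigma_k}.$$
From $\mathbb Eb_1=0$ and $\mathbb E\sigma_1\le\sqrt d+\sqrt m$ we get
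$$\mathbb Eg_1\le\mathbb E\sigma_1-(d-m)/\mathbb E\sigma_1\le2\sqrt m.$$

Consider the vector field $W=\sum_{j\ge2}r_j^2(e_1-e_j)+4r_0^2\mathbf 1$. It points inward on the face $\sigma_m=0$, and $\pi$ vanishes on the other faces. Therefore
$$\mathbb E[\operatorname{div}W+W\cdot b]\le0.$$
Here $\operatorname{div}W=-4\sum_jr_j^3-8r_0^3\ge-4g_2/\ell-8\ell^{-3}$. Writing $a_j=y_jr_j\le1$ and symmetrizing gives
$$W\cdot b=\sum_{2\le j<k}\frac{a_k^2-a_j^2}{y_jy_k(y_k-y_j)}+\sum_{j\ge2}r_j^2\Big(\frac2{y_j}-y_j-c_j+c_1\Big)+4r_0^2\sum_i(c_i-\sigma_i).$$

Each summand of the first sum equals $\ell r_j^2r_k^2(a_j^{-1}+a_k^{-1})$. That sum is therefore at least $\ell g_2^2-g_2/\ell$.

If $\sigma_j\ge\sigma_1/2$, then $c_j-c_1\le2dy_j/\sigma_1^2$. Otherwise $r_j^2\le4r_0^2$, and the last sum absorbs $-r_j^2c_j$. Finally, $r_j^2y_j\le1/y_j$ and $4r_0^2\sum_i\sigma_i\le4m/\sigma_1\le8g_1$. Hence
$$\ell\,\mathbb Eg_2^2\le5\ell^{-1}\mathbb Eg_2+8\ell^{-3}+\mathbb E[(9+2d/\sigma_1^2)g_1].$$

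We have $\sigma_1^2\ge\|G\|_F^2/m$, and $g_1$ is homogeneous of degree $-1$. Polar coordinates give $\mathbb E[g_1/\|G\|_F^2]=\mathbb Eg_1/(md-3)$. So the last expectation is at most $26\sqrt m=26\ell^{-3}$. The claim follows from $\mathbb Eg_2\le(\mathbb Eg_2^2)^{1/2}$. ∎

**Proposition A.4 (Anti-concentration).** Let $\psi$ be $(1-\Delta)$-Lipschitz in operator norm, where $0<\Delta\le1$, and let $M=M_0+G$. Then
$$\mathbb P\big(\big|\|M\|-\psi(M)\big|\le\epsilon\big)\le C\epsilon m^{1/6}/\Delta.$$

*Proof.* Put $\ell=m^{-1/6}$, $z=s_1+\ell$, $a=2\ell+\ell^2/s_1$, and
$$W=aM(z^2-M^\top M)^{-1}.$$
This matrix has the singular vectors of $M$, and its singular values are $as_j/(z^2-s_j^2)\le1$, with equality at $j=1$. So $F=\|M\|-\psi(M)$ satisfies $\langle\nabla F,W\rangle\ge\Delta$ almost everywhere.

The matrix $W/a$ is an off-diagonal block of $\mathcal R=\big(z-\big(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\big)\big)^{-1}$. Let $g=\operatorname{tr}\mathcal R^2$, so that
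$$\ell^{-2}\le g\le\ell^{-2}+\sum_{j\ge2}(z-s_j)^{-2}+d/z^2.$$
The derivatives of this block in $M$ and in $z$ each have Hilbert–Schmidt norm at most $g$. Also $\|\nabla s_1\|_F=1$ and $|\partial a/\partial s_1|\le a/s_1$. Thus
$$\|\nabla W\|_{HS}\le2ag+\|W\|_F/s_1,\qquad \|W\|_F\le\min(\sqrt m,a\sqrt g).$$
Consequently $\|W\|_F+\|\nabla W\|_{HS}$ is at most $12\ell g$ when $s_1\ge\ell$, and at most $14d/s_1$ otherwise.

By Lemma A.1, $s_1$ stochastically dominates a $\chi_d$ variable. Since $d\ge3$, this gives $\mathbb E[d^2s_1^{-2};s_1<1]\le C$ and $\mathbb E[d^2z^{-4}]\le C\ell^{-4}$. By Lemma A.3, the Gaussian divergence $\mathcal D=\langle G,W\rangle-\operatorname{div}W$ therefore satisfies
$$\mathbb E\mathcal D^2\le\mathbb E\|W\|_F^2+\mathbb E\|\nabla W\|_{HS}^2\le C\ell^{-2}.$$

Choose a smooth nondecreasing $\chi$ with $|\chi|\le2\epsilon$ and $\chi'=1$ on $[-\epsilon,\epsilon]$. Gaussian integration by parts gives
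$$\Delta\,\mathbb P(|F|\le\epsilon)\le\mathbb E\langle\nabla\chi(F),W\rangle=\mathbb E[\chi(F)\mathcal D]\le C\epsilon/\ell.\qquad∎$$

## Appendix B. The Circular Model and the Seam

From now on constants depend on $K$. We take $c$ small and $T$ large, so $\theta$ is as small as needed. “With high probability” (w.h.p.) means with failure probability $O(T^{-a})$, where $a$ is a fixed exponent large enough for the union bounds used.

Define the circular model
$$\widetilde V_t=\sum_hA_h\xi_{[t-h]},\qquad \widetilde U_t=\sum_hB_h\xi_{[t-h]},\qquad t\in\mathbb Z_T.$$
Let $\kappa(k)$ be the largest sample canonical correlation of the $T$ pairs $(\widetilde V_t,\widetilde U_{t-k})$. Let $D_k$ be the maximum or dispersion of $\kappa(k+\tau)$ over $\tau\in\mathcal P$.

**Lemma B.1 (Concentration).** Under (A1), w.h.p. all sample auto- and cross-covariances at all cyclic lags $k$, observed or circular, are within $C\theta$ in norm of their population values at lag $k$. The same holds for the largest canonical correlations. The population values are $O((1+|k|)^{-3})$.

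*Proof.* The decay follows by convolving the filters. It implies that each sample matrix has mean within $C/T$ of its population value. A bilinear form of that matrix in fixed unit vectors is a quadratic form in the innovations, with operator norm $O(1/T)$ and Frobenius norm $O(T^{-1/2})$. Apply the Hanson–Wright inequality [20] on $1/4$-nets of the unit spheres. Whitening is Lipschitz because the covariances are bounded below. ∎

For the rest of this appendix, assume (A1), fix $k$ with $\rho(k)=0$, and write $\kappa=\kappa(k)$. Then $\kappa\le C\theta$ w.h.p.

We say that **(G)** holds if the filter conditions of (A2) hold and each coordinate in $\mathcal S$ has an independent Gaussian summand of variance at least $1/C$. Lemmas B.2–B.4 are unchanged if the roles of $U$ and $V$ are exchanged.

**Lemma B.2 (Gaussian representation).** Assume (G). Let $Q$ be an orthonormal basis matrix for the column space of the data matrix $(\widetilde U_{t-k}^\top)_t$. The circular model can be realized with a $\sigma$-field $\mathcal G\supset\sigma(\widetilde U)$ such that, on a $\mathcal G$-event of high probability, the target data matrix $\mathbf V$ has the same column space as
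$$Q_\perp+QX,\qquad X=b(M_0+G).$$
Here $b\asymp T^{-1/2}$ is deterministic, $Q_\perp$ has orthonormal columns orthogonal to $Q$, the pair $(Q_\perp,M_0)$ is $\mathcal G$-measurable, and $G$ is a standard $q\times p$ Gaussian matrix independent of $\mathcal G$.

*Proof.* The Gaussian summands contribute to $\mathbf V$ a term whose covariance is block circulant, and is at least $I/C$ by (A2). So $\mathbf V=\mathbf V'+c_1G'$, with $G'$ standard Gaussian and independent of $(\mathbf V',\widetilde U)$.

Condition on $\mathbf V'$, $\widetilde U$ and $(I-QQ^\top)G'$. This determines $\mathbf V_\perp=(I-QQ^\top)\mathbf V$. By Lemma B.1, the eigenvalues of $\Gamma=\mathbf V_\perp^\top\mathbf V_\perp$ are of order $T$ w.h.p. Put $Q_\perp=\mathbf V_\perp\Gamma^{-1/2}$ and $X=Q^\top\mathbf V\Gamma^{-1/2}$. The rows of $X$ are conditionally independent and Gaussian, with covariance $c_1^2\Gamma^{-1}\succeq b^2I$. Split off an independent summand $bG$ and include the remainder in $\mathcal G$. ∎

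Embed the data in $\mathbb R^{p+q}$ as $x_t=(\widetilde V_t,0)$ and $y_t=(0,\widetilde U_{t-k})$. Define
$$S=\frac1T\sum_t(x_tx_t^\top+y_ty_t^\top),\qquad H_z=zS-\frac1T\sum_t(x_ty_t^\top+y_tx_t^\top).$$
If $\kappa_1\ge\dots\ge\kappa_m$ are the sample canonical correlations, then $S^{-1/2}H_zS^{-1/2}$ has eigenvalues $z\pm\kappa_j$, together with $z$ repeated $d-m$ times. Thus $H_z\succ0$ exactly when $z>\kappa$. On that range define the decreasing function
$$\Xi(z)=T^{-1}\big(\operatorname{tr}H_z^{-1}+\|H_z^{-1}\|\log T\big).$$

**Lemma B.3 (Trace near the edge).** Under (G), for each deterministic $\eta>0$, w.h.p.
$$\Xi(\kappa+\eta)\le C\Big(\theta+\eta+\frac{\log T}{T\eta}\Big).$$

*Proof.* In Lemma B.2, $\kappa_j=\phi(bs_j)$, where $\phi(x)=x/\sqrt{1+x^2}$. This function is odd and has derivative at least $1/2$ on the relevant range. With $\ell=2\eta/b$ it follows that $\operatorname{tr}H_{\kappa+\eta}^{-1}\le C\Theta/b$. Apply Lemma A.2 with $x=C\log T$, and use $\|H_{\kappa+\eta}^{-1}\|\le C/\eta$. ∎

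For $z>\kappa$ define the norm $|x|_z=(x^\top H_z^{-1}x/T)^{1/2}$. A *grid point* is an element of $T^{-1}\mathbb Z\cap[0,1]$.

**Lemma B.4 (Seam estimate).** There is $\lambda=\lambda(K)>0$ such that w.h.p., for every grid point $z>\kappa$ with $\Xi(z)\le\lambda^2$:

1. $\max_t(|x_t|_z+|y_t|_z)\le1$;
2. $|\widehat\kappa_{k-\tau}(\tau)-\kappa|\le2(z-\kappa)$ for all $\tau\in\mathcal P$.

Part 1 also holds if the innovations are not identically distributed, and if one scalar innovation is set to zero.

*Proof.* **Step 1: perturbations.** Suppose $\max_t(|x_t|_z+|y_t|_z)\le a$. Change the sample by vectors whose $|\cdot|_z$-norms sum to at most $a'$. Since $|w^\top x|\le|x|_z(Tw^\top H_zw)^{1/2}$, the new matrices satisfy
$$|w^\top(H_z'-H_z)w|+|w^\top(S'-S)w|\le C(aa'+a'^2)\,w^\top H_zw.\tag{B.1}$$
The two terms bound, respectively, the parts linear and quadratic in the change.

**Step 2: deleting an innovation.** Let $L_h$ denote either $\binom{A_h}0$ or $\binom0{B_h}$. If $\Gamma\succeq0$ is independent of $\xi_s$, Hanson–Wright gives
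$$(L_h\xi_s)^\top\Gamma L_h\xi_s\le C_1^2(1+|h|)^{-5}\big(\operatorname{tr}\Gamma+\|\Gamma\|\log T\big).\tag{B.2}$$
The failure probability is at most $(1+|h|)^{-3}$ times an arbitrarily high fixed power of $1/T$. Take $C_1\ge1$.

Let $H_z^{(s)}$ be $H_z$ with $\xi_s$ set to zero. W.h.p., (B.2) holds for all $h$, all $1\le s\le T$ and all grid points $z$, both with $\Gamma=I$ and, whenever $H_z^{(s)}\succ0$, with $\Gamma=(H_z^{(s)})^{-1}$.

**Step 3: induction toward the edge.** Put
$$\Lambda(z)=\sup_{1\le s\le T,\ h,\ L_h}(1+|h|)^{5/2}|L_h\xi_s|_z.$$
We claim that $\Lambda(z)\le2C_1\lambda$ at every grid point with $\Xi(z)\le\lambda^2$. At $z=1$ we have $H_1\succeq S/2$, so $\Lambda(1)\le C\theta\le\lambda$.

Suppose the claim holds at $z+1/T$ and $\Xi(z)\le\lambda^2$. The bound on $\|H_z^{-1}\|$ gives $S/T\preceq H_z$. Hence $H_{z+1/T}\preceq2H_z$ and $\Lambda(z)\le3C_1\lambda$.

Deleting $\xi_s$ is a perturbation with $a,a'\le C\Lambda(z)$. For small $\lambda$, (B.1) gives $H_z/2\preceq H_z^{(s)}\preceq2H_z$. Now (B.2) yields $\Lambda(z)^2\le4C_1^2\Xi(z)$, which closes the induction. Summing over $h$ proves part 1.

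Identical distribution was not used. Setting one scalar innovation to zero changes the means in Lemma B.1 by only $O(1/T)$.

**Step 4: the observed sample.** For each $h$, passing from the circular to the observed sample replaces the innovation in at most $|h|$ terms of each series. The replacements have indices outside $\{1,\dots,T\}$, so they are independent of $H_z$. W.h.p. they all obey (B.2) with $\Gamma=H_z^{-1}$. We also delete at most $K$ pairs.

Since $\sum_h|h|(1+|h|)^{-5/2}<\infty$, (B.1) applies with $a,a'\le C\lambda$. Its right side is at most $w^\top H_zw/4$ for small $\lambda$. As $H_z\preceq2S$, we get $S'\succeq S/2$ and $H_z'\succ0$. In particular, the observed correlation $\widehat\kappa$ is less than $z$.

Choose $w$ with $w^\top Sw=1$ and $w^\top H_zw=z-\kappa$. Then
$$0<\tfrac12(z-\widehat\kappa)\le w^\top H_z'w\le\tfrac54(z-\kappa),$$
which proves part 2. ∎

## Appendix C. Proofs of Theorems 3.1 and 3.2

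Under $H_0$, cyclically shifting the innovations of $U$ preserves the law of the circular model. Hence $(D_k)_{k\in\mathbb Z_T}$ is stationary. If $\zeta$ is an independent uniform variable, then
$$\Upsilon=T^{-1}\big(\#\{k:D_k>D_0\}+\zeta\,\#\{k:D_k=D_0\}\big)$$
is exactly uniform on $[0,1]$.

**Lemma C.1 (Near ties).** Assume (A1), (A3), (G) and $H_0$. There is $k_0=k_0(K)$ with the following property. If $\Psi$ is a function of $(D_k)_{|k|>k_0}$ that is $1$-Lipschitz in the supremum norm, then
$$\mathbb P(|D_0-\Psi|\le\epsilon)\le C\epsilon m^{1/6}\sqrt T+C/T.$$

*Proof.* By a union bound, we may replace $D_0$ by $\kappa(\tau)$ for the maximum, and by $\kappa(\tau)-\kappa(\tau')$ with $\tau\ne\tau'$ for the dispersion. Apply Lemma B.2 at $k=\tau$, and let $Q_l$ be the source basis at lag $l$. Then
$$\kappa(l)=\big\|Q_l^\top(Q_\perp+Q_\tau X)(I+X^\top X)^{-1/2}\big\|.$$
W.h.p. $\|X\|\le C\theta$. On that ball, the power series shows that $(I+X^\top X)^{-1/2}$ is $C\theta$-Lipschitz. So $\kappa(l)$ has Lipschitz constant at most $\|Q_l^\top Q_\tau\|+C\theta$ in $X$. The function $\kappa(\tau)-\|X\|=\phi(\|X\|)-\|X\|$ is $C\theta$-Lipschitz.

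The $\mathcal G$-measurable number $\|Q_l^\top Q_\tau\|$ is a sample canonical correlation of the source with itself. By Lemma B.1 it is w.h.p. at most $1-1/K+C\theta$ for $l=\tau'$. It is at most $Ck_0^{-3}+C\theta$ for the lags entering $\Psi$.

For large $k_0$ and small $\theta$, the quantity under study therefore equals $\|X\|-\psi(X)$ on the ball, where $\psi$ is $(1-1/(2K))$-Lipschitz. Extend $\psi$ to all matrices with the same constant. Apply Proposition A.4 to $X/b$, conditionally on $\mathcal G$. ∎

### C.1 Theorem 3.1 with Gaussian Target Noise

Take $\eta=C_2\log T/T$ with $C_2$ large. Lemma B.3 gives $\Xi(\kappa+\eta)\le\lambda^2$. Applying Lemma B.4 at the next grid point gives, w.h.p.,
$$\max_k|\widehat D_k-D_k|\le\eta':=C\log T/T.\tag{C.1}$$

For $1\le j\le T-2k_0-1$, let $\Psi_j$ be the $j$th largest of $(D_k)_{|k|>k_0}$. Let $\widehat r=\#\{|k|>k_0:\widehat D_k\ge\widehat D_0\}$. When (C.1) holds and $|D_0-\Psi_j|>2\eta'$,
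$$\widehat r<j\ \Rightarrow\ D_0>\Psi_j\ \Rightarrow\ T\Upsilon\le j+2k_0,$$
$$\widehat r\ge j\ \Rightarrow\ D_0<\Psi_j\ \Rightarrow\ T\Upsilon\ge j.$$
Order statistics are $1$-Lipschitz, so Lemma C.1 gives
$$|\mathbb P(\widehat r<j)-j/T|\le Cm^{1/6}T^{-1/2}\log T.$$
Since $0\le T\widehat p-\widehat r\le2k_0+1$, the bound follows. ∎

### C.2 Theorem 3.1 in General

**Step 1: a comparison model.** Fix $\epsilon=1/100$ and $r=2500$. The moment matrices $(\mathbb E\xi^{i+j})_{0\le i,j\le r}$ of the coordinates in $\mathcal S$ are uniformly positive definite. Indeed, laws with density and sub-Gaussian norm bounded by $K$ form a weakly compact set on which moments are continuous.

These matrices remain uniformly positive definite after formally removing a Gaussian summand of small variance, depending only on $K$. Gaussian quadrature realizes the resulting moments, through order $r$, by a law of uniformly bounded support. Adding the Gaussian summand back gives a comparison model that satisfies (G), and (A1) with a larger $K$. Its innovations match the original ones through order $r$.

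For each lag $k$, with $\eta_1=T^{-1+\epsilon}$, define
$$Y_k(z)=\frac{40}{\lambda^2T}\operatorname{tr}H_z^{-1}+\eta_1^2\operatorname{tr}H_z^{-2},$$
and set $Y_k(z)=\infty$ if $H_z$ is not positive definite. This function is nonincreasing, and $Y_k(1/2)\le1$ w.h.p. If $Y_k(z)\le20$, then
$$\Xi(z)\le\lambda^2,\qquad \|H_z^{-1}\|\le5/\eta_1,\qquad z-\kappa\ge\eta_1/C.$$
For $z'>z>\kappa$ we have $H_{z'}\preceq\frac{z'-\kappa}{z-\kappa}H_z$, and hence
$$Y_k(z')\ge\Big(\frac{z-\kappa}{z'-\kappa}\Big)^2Y_k(z).\tag{C.2}$$

**Step 2: comparison of smooth functionals.** Consider a product of at most eight factors $\chi_i(Y_{k_i}(z_i))$. Here the $z_i$ are grid points, and the $\chi_i$ are fixed smooth $[0,1]$-valued functions that are constant on $[10,\infty]$. We claim that its expectations in the two models differ by $O(T^{-10})$.

Exchange the at most $KT^2$ scalar innovations one at a time. Call the current one $x$, and consider one factor. W.h.p. over the other innovations, Lemmas B.1 and B.4(1) hold at $x=0$. Let $z_0$ be the least grid point with $Y_k(z_0)\le20$ at $x=0$. By (C.2), $Y_k(z_0)\ge19$.

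For a grid point $z\ge z_0$, a unit change in $x$ moves the sample by total $|\cdot|_z$-norm at most $CT^{-\epsilon/2}$. By (B.1),
$$H_z(x)=H_z(0)^{1/2}(I+xE_1+x^2E_2)H_z(0)^{1/2},\qquad \|E_j\|\le CT^{-j\epsilon/2}.$$
So $Y_k(z)$ extends to a function of $x$ that is analytic and bounded by $80$ on a complex disc of radius $T^{\epsilon/2}/C$. By Cauchy's estimates, the $j$th derivative of the factor is $O(T^{-j\epsilon/2})$ on $|x|\le\log T$.

For $z<z_0$ and real $|x|\le\log T$, monotonicity gives $Y_k(z)\ge Y_k(z_0)\ge18$. The factor is then constant.

Expand the product to order $r$ in $x$. The matched moments cancel, the remainder is $O(T^{-12})$, and the tail $|x|>\log T$ is negligible. Summing over the exchanges proves the claim.

**Step 3: the seam.** Let $\eta=\lceil T^{3\epsilon}\rceil/T$. In the comparison model, Lemma B.3 and $\operatorname{tr}H^{-2}\le\|H^{-1}\|\operatorname{tr}H^{-1}$ give $Y_k(\kappa+\eta)\le1$ w.h.p.

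Choose $\chi$ equal to $1$ on $[0,5]$ and to $0$ on $[6,\infty]$. Choose $\chi_*$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty]$. The product $\chi(Y_k(z))\chi_*(Y_k(z+\eta))$ vanishes w.h.p. in the comparison model. By Step 2, with probability $1-O(T^{-8})$ in the original model,
$$Y_k(z)\le5\ \Rightarrow\ Y_k(z+\eta)<2$$
for all $k$ and all grid points $z\le1/2$.

At the least grid point with $Y_k(z)\le5$, (C.2) gives first $Y_k(z)\ge4$ and then $z-\kappa<3\eta$. Thus, in both models, with probability $1-O(T^{-8})$,
$$Y_k(\kappa(k)+3\eta)\le5\quad\text{for all }k.\tag{C.3}$$
Lemma B.4 at that grid point also gives $\max_k|\widehat D_k-D_k|\le12\eta$ in the original model.

**Step 4: near ties.** On (C.3),
$$\mathbf 1\{\kappa(k)\in[z,z+\eta]\}\le\big(1-\chi(Y_k(z))\big)\chi(Y_k(z+4\eta))\le\mathbf 1\{\kappa(k)\in[z-3\eta,z+4\eta]\}.$$
After fixing the lags that attain the extrema, $D_0-D_k$ is a signed sum of at most four correlations. Cover the region where this sum is at most $24\eta$ in absolute value by lattice cubes of side $\eta$, with corners in $[0,1/2]$. There are at most $T^4$ cubes, and their enlargements have bounded overlap.

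Apply Step 2 to each cube. In the comparison model, use the bound for these signed sums established in the proof of Lemma C.1. For $|k|>k_0$ we obtain
$$\mathbb P(|D_0-D_k|\le24\eta)\le C\eta T^{2/3}\le CT^{-3/10}.$$

On the event of Step 3, $|\widehat p-\Upsilon|\le T^{-1}\#\{k:|D_k-D_0|\le24\eta\}$. Hence $\mathbb E|\widehat p-\Upsilon|\le CT^{-3/10}$. Markov's inequality bounds the Kolmogorov distance by $CT^{-3/20}\le CT^{-1/7}$. ∎

### C.3 Proof of Theorem 3.2

Since $\delta\le1$, the hypothesis makes $\theta$ small. By Lemma B.1, w.h.p. $\widehat D_0\ge\delta-C_3\theta$, while $\widehat D_k\le C_3\theta$ for all $|k|\ge2K+T^{1/6}$. If $\delta>2C_3\theta$, only $O(T^{1/6})$ shifts can contribute to $\widehat p$. ∎

## Appendix D. Proof of Theorem 3.3

**Step 1: reduction.** Here $\rho(k)=0$ unless $k\in\{0,-1\}$. The noise $N$ supplies (G) with the two series exchanged. By Lemmas B.3 and B.4, we may work in the circular model.

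We find the limit of $\kappa(k)$ in three cases: $k=1$, $k=2$, and generic $k=k_T$. Call $k$ *generic* if $a+bk\not\equiv0\pmod T$ for all nonzero integer pairs with $|a|,|b|\le\log T$. All but $O(\log^3T)$ lags are generic. Along generic sequences, $(\omega_j,k\omega_j)$ equidistributes on the two-dimensional torus, where $\omega_j=2\pi j/T$.

We use strong asymptotic freeness ([21]; the real case is in [22]). Suppose the normalized traces and norms of all $*$-polynomials in a deterministic matrix family converge to those of a family in a $C^*$-algebra with faithful trace. Then the same holds in probability after adjoining independent normalized GOE matrices.

Our Gaussian data are off-diagonal blocks of GOE matrices. The cyclic shift and its $k$th power, together with the block projections, satisfy the hypothesis in each of the three cases. So $\kappa(k)$ converges to the spectral edge $\kappa_\infty$ of the limiting whitened operator.

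The $2\times2$ matrix of block traces $T^{-1}\operatorname{tr}(H_z^{-1})_{ab}$ likewise converges to a real symmetric matrix $Z(z)$, analytic for $z>\kappa_\infty$. Since $S$ is bounded above and below, $\operatorname{tr}Z$ is the Stieltjes transform of a positive measure whose support ends at $\kappa_\infty$. Hence $\kappa_\infty$ is the largest real singularity of $Z$.

**Step 2: the equation for $Z$.** Taking unitary Fourier transforms in time,
$$H_z=\frac1T\sum_jX_jJX_j^*,\qquad J=\begin{pmatrix}z&-1\\-1&z\end{pmatrix}.$$
The two columns of $X_j$ are the transforms of $x_t$ and $y_t$. The $X_j$ are independent except that $X_{-j}=\overline{X_j}$. Each coordinate pair has spectral matrix
$$f=\begin{pmatrix}1&g\\\bar g&F\end{pmatrix},\qquad F=1+\tfrac23\cos\omega,\qquad g=e^{ik\omega}(1+e^{i\omega})/\sqrt3.$$
Let $\langle\cdot\rangle$ denote the limiting frequency average. In the generic case, $k\omega$ becomes an independent uniform phase. In all three cases $\langle F\rangle=1$ and $\langle g\rangle=\langle g^2\rangle=0$. The number
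$$\beta=\langle F\operatorname{Re}g\rangle$$
equals $1/\sqrt{27}$ for $k=1$, and is zero in the other two cases.

Take $z=\sqrt\gamma\,\zeta$ with $\zeta\in[\zeta_0,2\zeta_0]$, where $\zeta_0$ is a large constant. Lemma B.1 gives $\|H_z^{-1}\|\le C/z$ w.h.p., so $\|Z\|\le C\sqrt\gamma/\zeta_0$.

Deleting frequencies $\pm j$ changes $H_z$ by rank at most four and norm $O(\gamma)$. Let $\mathcal R_j$ be the resulting inverse. By Hanson–Wright, uniformly over $j\ne0,T/2$,
$$T^{-1}X_j^*\mathcal R_jX_j=Z\circ f^\top+o_{\mathbb P}(1),\qquad T^{-1}X_{-j}^*\mathcal R_jX_j=o_{\mathbb P}(1),$$
where $\circ$ is the entrywise product.

Apply Woodbury's formula in the identity $I=T^{-1}\sum_jH_z^{-1}X_jJX_j^*$. Take block traces, divide by $T$, and pass to the limit. This gives
$$\gamma I=Z\,\Big\langle f\circ\big[(I+J(Z\circ f^\top))^{-1}J\big]\Big\rangle.\tag{D.1}$$
The average in (D.1) equals $zI$ at $Z=0$ and has bounded derivative nearby. For large $\zeta_0$, the associated fixed-point map has Lipschitz constant $O(\zeta_0^{-2})$. So (D.1) has at most one solution in the ball $\|Z\|\le C\sqrt\gamma/\zeta_0$.

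**Step 3: the singularity.** Equation (D.1) is the stationarity condition for
$$\Phi=\big\langle\log\det(I+J(Z\circ f^\top))\big\rangle-\gamma\log\det Z.$$
Write $Z=\big(\begin{smallmatrix}\sqrt\gamma\,u&\gamma w\\\gamma w&\sqrt\gamma\,v\end{smallmatrix}\big)$. The first determinant is
$$1+\gamma\zeta(u+vF)-2\gamma w\operatorname{Re}g-(1-\gamma\zeta^2)(\gamma uvF-\gamma^2w^2|g|^2).$$
Since $\langle|g|^2\rangle=2\langle(\operatorname{Re}g)^2\rangle$, expansion gives, up to an additive constant,
$$\Phi/\gamma=\zeta(u+v)-uv-\log(uv)+\gamma\Phi_1+O(\gamma^2),$$
$$\Phi_1=\zeta^2uv-\tfrac12\big\langle(\zeta u+v(\zeta-u)F)^2\big\rangle+2\beta wv(\zeta-u)+\frac{w^2}{uv}.$$
The remainder is analytic in all variables.

Divide the stationarity equation for $\Phi/\gamma$ in $w$ by $\gamma$. At $\gamma=0$, the three equations then have the solution
$$v=u,\qquad \zeta=u+1/u,\qquad w=-\beta u^2.$$
Their Jacobian in $(v,\zeta,w)$ is nonsingular. For small $\gamma$, the implicit function theorem gives an analytic solution curve parametrized by $u\in[1/(3\zeta_0),2]$. By the uniqueness in Step 2, it agrees with $Z$ when $\zeta\in[\zeta_0,2\zeta_0]$.

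Along the curve, $\zeta(u)$ decreases to a nondegenerate minimum $\zeta_*$ at $u=1+O(\gamma)$. So $Z$ continues analytically down to $\zeta_*$, and not through it. Thus $\kappa_\infty=\sqrt\gamma\,\zeta_*$.

Adding the equations in $u$ and $v$ gives
$$2\zeta=u+u^{-1}+v+v^{-1}-\gamma(\partial_u+\partial_v)\Phi_1+O(\gamma^2).$$
At $(u,v,w,\zeta)=(1,1,-\beta,2)$ we have $(\partial_u+\partial_v)\Phi_1=2-2\beta^2$. Therefore
$$\kappa_\infty=2\sqrt\gamma+(\beta^2-1)\gamma^{3/2}+O(\gamma^{5/2}).$$

**Step 4: rejection.** The limit at lag one exceeds both the limit at lag two and the common generic limit by $\gamma^{3/2}/27+O(\gamma^{5/2})$. This is positive for small $\gamma$. When $k+1$ and $k+2$ are generic, the shifted maximum tends to the generic limit and the shifted dispersion tends to zero.

The argument applies along every such sequence. Hence $\mathbb P(\widehat D_k\ge\widehat D_0)\to0$ uniformly over these shifts, and $\mathbb E\widehat p\to0$. ∎

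## Appendix E. Proof of Proposition 3.4

Let $\varphi_1,\varphi_2$ be real sequences of unit $\ell^2$ norm whose Fourier transforms are smooth and have disjoint supports. Let $\Phi_1,\Phi_2$ be their convolution operators. For now, generate each coordinate of $V$ and $U$ by applying $\Phi_1$ and $\Phi_2$, respectively, to independent Gaussian white noises.

Put $\Omega=\Phi_1^*\mathbf 1_{\{t\ge1\}}\Phi_2$. Since $\Phi_1^*\Phi_2=0$, it also equals $-\Phi_1^*\mathbf 1_{\{t\le0\}}\Phi_2$. Its entries therefore decay rapidly in both indices. It is nonzero, because subtracting a translate gives the nonzero rank-one operator $\Phi_1^*\mathbf 1_{\{t=1\}}\Phi_2$.

Let $\Omega_{i,j}$ be $\Omega$ with rows translated by $i$ and columns by $j$. For $0\le k<T$, the cross-product matrix at shift $k$ is $G_1^\top W_kG_2$, where $G_1,G_2$ are the innovation arrays. Splitting the sum at the seam gives
$$W_0=\Omega_{0,0}-\Omega_{T,T},\qquad W_k=\Omega_{0,T-k}-\Omega_{k,T}+\Omega_{k,0}-\Omega_{T,T-k}.$$
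Approximating $\Omega$ by finitely supported matrices shows that $\|W_0\|\to\|\Omega\|$. It also shows that $\|W_k\|\to\sqrt2\,\|\Omega\|$ when $\min(k,T-k)\to\infty$.

For any Hilbert–Schmidt $W$ and any standard Gaussian array $G$ with $d$ columns,
$$\mathbb E\|d^{-1}WGG^\top W^\top-WW^\top\|_F^2\le2\|W\|_F^4/d.$$
Applying this on each side gives $\|G_1^\top W_kG_2\|/T=\gamma\|W_k\|+o_{\mathbb P}(1)$.

By Lemma B.1, whitening changes these norms by factors $1+O(\sqrt\gamma)$. For small $\gamma$, the shifted statistic thus exceeds the observed one by $\gamma\|\Omega\|/4$ with probability tending to one, uniformly over $\sqrt T\le k\le T-\sqrt T$.

Finally, add independent Gaussian white noise of standard deviation $\varsigma$ to $V$. W.h.p. this changes every canonical correlation by at most $C\varsigma$. For a sufficiently small $\varsigma=\varsigma(\gamma)>0$ the gap persists, and (A1) and (A2) hold for some $K=K(\gamma)$. Hence $\mathbb E\widehat p\to1$. ∎
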